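# Subtracting Objectives: A Short Proof of the Linear Algebraic Characterizations of Identifiability in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Different rewards can produce the same optimal behavior, which limits what inverse reinforcement learning (IRL) can recover. For entropy-regularized finite horizon Markov decision processes (MDPs), Shehab et al. (2024) described this ambiguity by a subspace and reduced three notions of identifiability to subspace inclusions. Their proof starts from the soft Bellman solution of the control problem. This paper proves the same characterizations without solving that problem. When the objectives of two rewards are subtracted, the entropy cancels, and the remainder is affine in each action distribution. At a common maximizer its slope is zero, and this condition is the required linear system. The proof is self-contained, covers featurized rewards, and also applies to regularizers that are not concave.

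**Keywords:** inverse reinforcement learning, identifiability, reward shaping

## 1. Introduction

IRL seeks the reward behind an observed behavior (Ng and Russell, 2000). The answer is not unique, so one asks which rewards are indistinguishable and whether their differences matter. Kim et al. (2021) formalized the second question through weak and strong identifiability. Shehab et al. (2024) added almost-strong identifiability and characterized all three notions for stochastic finite horizon MDPs. Their main result consists of four descriptions of equivalence classes (their Corollary 8 and Theorems 9, 11 and 14) and three identifiability criteria (their Corollaries 10, 12 and 15). We collect these seven statements in Theorem 4.

The substantial step is to determine when two rewards have the same optimal policy. Shehab et al. (2024) obtain it from a result of Cao et al. (2021), which uses the dynamic programming principle and the Gibbs variational formula to compute the optimal policy. They then stack the resulting equations, discard those of inaccessible states, and compare two solutions. In this last comparison the policy cancels.

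Our contribution is to make the cancellation first, in the objective, so that the optimal policy never has to be computed. We need only two facts about it: it exists, and it gives every action positive probability at accessible states. One direction of the characterization then follows because a derivative vanishes at an interior maximum, and the other is a telescoping sum. The proof of Theorem 4 uses no Bellman optimality equation, softmax formula, concavity, or uniqueness of the optimal policy. We also recover the description of the rewards inducing a given policy and the feature-based results (their Proposition 7 and Theorems 16 and 17).

## 2. Preliminaries

### 2.1. Notation

We write $\mathtt{ker}(A)$ and $\mathtt{ran}(A)$ for the kernel and range of a matrix, $\oplus$ for the Minkowski sum, and $\Delta(X)$ for the probability simplex on a finite set $X$. The all-ones vector of any size is $\mathbf 1$. Its multiples are called *constant* vectors.

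### 2.2. Markov Decision Processes

An *MDP model* has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m$ actions, a transition kernel $\mathcal T$, an initial law $\mu_0$, a horizon $T\ge1$, a discount $\gamma\in(0,1]$, and a set $R\subseteq\mathbb R^{mn}$ of rewards $r:\mathcal S\times\mathcal A\to\mathbb R$. The degenerate value $\gamma=0$ is treated in Section 5.2. For $f:\mathcal S\to\mathbb R$, put $(\mathbf Pf)(s,a)=\sum_{s'}\mathcal T(s'|s,a)f(s')$.

A policy $\pi$ consists of one distribution $\pi_t(\cdot|s)\in\Delta(\mathcal A)$ for each $0\le t<T$ and $s\in\mathcal S$. It gives the trajectory $\tau=(s_0,a_0,\dots,s_T)$ the probability

$$\mathbb P^\pi(\tau)=\mu_0(s_0)\prod_{t=0}^{T-1}\pi_t(a_t|s_t)\,\mathcal T(s_{t+1}|s_t,a_t).\tag{1}$$

We say that $\pi$ *visits* $(t,s)$ if $\mathbb P^\pi(s_t=s)>0$. The set $\mathtt{Access}$ consists of the pairs with $t<T$ that some policy visits. Likewise, $\Omega$ consists of the trajectories that have positive probability under some policy, and $\Omega(s)$ of those among them that start at $s$. We call $\pi$ *positive* if $\pi_t(a|s)>0$ for all $(t,s)\in\mathtt{Access}$ and all $a$.

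It is convenient to allow time-varying rewards $r=(r_t)_{t<T}$ in the next definitions. An ordinary reward is the case $r_t=r$ for all $t$. Fix $\lambda>0$, let $\mathcal H(p)=-\sum_ap(a)\log p(a)$, and set

$$r(\tau)=\sum_{t=0}^{T-1}\gamma^tr_t(s_t,a_t),\qquad J(\pi;r)=\mathbb E^\pi\Big[r(\tau)+\lambda\sum_{t=0}^{T-1}\gamma^t\,\mathcal H(\pi_t(\cdot|s_t))\Big].\tag{2}$$

The set $\Pi_r^*$ of maximizers of $J(\cdot\,;r)$ is nonempty by compactness. Since the entropy term does not involve the reward,

$$J(\pi;r+v)-J(\pi;r)=\mathbb E^\pi[v(\tau)].\tag{3}$$

### 2.3. Reward Equivalence and Identifiability

The following notions are those of Kim et al. (2021) and Shehab et al. (2024).

**Definition 1 (Equivalences)** *For $r,\hat r\in R$ with difference $v=\hat r-r$, write*

- *$r\sim_\pi\hat r$ if $\Pi^*_r=\Pi^*_{\hat r}$;*
- *$r\sim_\tau\hat r$ if $v(\tau)$ is constant on $\Omega(s)$ for each $s\in\mathtt{support}(\mu_0)$;*
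- *$r\sim_\omega\hat r$ if $v(\tau)$ is constant on $\Omega$;*
- *$r\sim_{s,a}\hat r$ if $v$ is constant on $\mathcal S\times\mathcal A$.*

The class of $r$ in $R$ is denoted $[r]_\sim$. Shehab et al. (2024) state $\sim_\pi$ as equality of the optimal policies on $\mathtt{Access}$. This is the same relation, because $J$ depends only on the restriction of a policy to $\mathtt{Access}$, and the optimal restriction is unique (Proposition 5).

**Definition 2 (Identifiability)** *The model is weakly, almost-strongly, or strongly identifiable when $\sim_\pi$ coincides on $R$ with $\sim_\tau$, $\sim_\omega$, or $\sim_{s,a}$, respectively.*

## 3. Characterizations of Identifiability

In this section $R=\mathbb R^{mn}$. We first find the perturbations of a reward that preserve optimality, and then deduce the main theorem.

### 3.1. Policy-Preserving Perturbations

Call a possibly time-varying reward $v$ a *shaping term* if there are $\nu_0,\dots,\nu_{T-1}\in\mathbb R^n$ such that, with $\nu_T=0$,

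$$v_t(s,a)-\nu_t(s)+\gamma(\mathbf P\nu_{t+1})(s,a)=0\qquad\text{for all }(t,s)\in\mathtt{Access},\ a\in\mathcal A.\tag{4}$$

For an ordinary reward $v$, the left side is a linear function of $(v,\nu)\in\mathbb R^{mn+Tn}$. Its matrix is the matrix $\Gamma_{\mathtt{Access}}$ of Shehab et al. (2024). With the projection $\mathcal P(v,\nu)=v$, the ordinary rewards that are shaping terms thus form the subspace

$$\mathcal K_\Gamma=\mathcal P\,\mathtt{ker}(\Gamma_{\mathtt{Access}}).$$

**Lemma 3** *Let $r$ and $v$ be possibly time-varying rewards, and let $\pi\in\Pi^*_r$. Then $\pi$ is positive and visits every pair in $\mathtt{Access}$. Moreover, the following are equivalent:*

*(a) $\pi\in\Pi^*_{r+v}$;*

*(b) $v$ is a shaping term;*

*(c) $\mathbb E^\sigma[v(\tau)]$ is the same for all policies $\sigma$.*

**Proof** See Appendix A.1. ■

### 3.2. Equivalence Classes and Identifiability

Let $M$ be the matrix of the map $v\mapsto(v(\tau))_{\tau\in\Omega}$ on $\mathbb R^{mn}$. Its rows are the discounted state-action counts of the trajectories. Let $M_s$ consist of the rows indexed by $\Omega(s)$, and define

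$$\mathcal W_\tau=\bigcap_{s\in\mathtt{support}(\mu_0)}\big(\mathtt{ran}(\mathbf 1)\oplus\mathtt{ker}(M_s)\big),\qquad \mathcal W_\omega=\mathtt{ran}(\mathbf 1)\oplus\mathtt{ker}(M),\qquad \mathcal W_{s,a}=\mathtt{ran}(\mathbf 1).$$

**Theorem 4 (Shehab et al., 2024)** *For every MDP model with $R=\mathbb R^{mn}$ and every $r\in R$:*

*i. $[r]_{\sim_\pi}=r\oplus\mathcal K_\Gamma$.*

*ii. $[r]_{\sim_\bullet}=r\oplus\mathcal W_\bullet$ for $\bullet\in\{\tau,\omega,(s,a)\}$.*

*iii. The model is weakly, almost-strongly, or strongly identifiable if and only if $\mathcal K_\Gamma$ is contained in $\mathcal W_\tau$, $\mathcal W_\omega$, or $\mathcal W_{s,a}$, respectively.*

**Proof** See Appendix A.2. ■

### 3.3. Rewards Inducing a Given Policy

Shehab et al. (2024) begin with the rewards that induce a given policy. Here that description is a consequence of Lemma 3. For a positive policy $\pi$, let $\Xi_{\mathtt{Access}}$ be the vector with entries $\lambda\log\pi_t(a|s)$, indexed like the equations (4).

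**Proposition 5** *A policy $\pi$ is optimal for $r\in\mathbb R^{mn}$ if and only if it is positive and $r$ belongs to*

$$\mathcal R=\mathcal P\{x\mid\Gamma_{\mathtt{Access}}\,x=\Xi_{\mathtt{Access}}\}.$$

*In particular, $\pi$ is optimal for some $r\in\mathbb R^{mn}$ exactly when it is positive and $\Xi_{\mathtt{Access}}\in\mathtt{ran}(\Gamma_{\mathtt{Access}})$. All policies in $\Pi^*_r$ agree on $\mathtt{Access}$.*

**Proof** See Appendix A.3. ■

## 4. Feature-Based Rewards

A feature matrix $F\in\mathbb R^{mn\times k}$ restricts the rewards to $R=\mathtt{ran}(F)$. We treat an arbitrary set $R$ and write $R-R$ for its set of differences. In the featurized case, $R-R=\mathtt{ran}(F)$.

**Corollary 6** *For any $R\subseteq\mathbb R^{mn}$, the equivalence classes are those of Theorem 4 intersected with $R$, and the rewards in $R$ inducing a positive policy form $\mathcal R\cap R$. Each notion of identifiability holds if and only if $\mathcal K_\Gamma\cap(R-R)\subseteq\mathcal W_\bullet$ for the corresponding $\bullet$.*

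**Proof** Whether two given rewards are equivalent, and whether a given reward induces $\pi$, do not depend on $R$. This gives the first sentence. Appendix A.2 shows that $\mathcal W_\bullet\subseteq\mathcal K_\Gamma$. Hence $\sim_\pi$ and $\sim_\bullet$ agree on $R$ exactly when every difference that lies in $\mathcal K_\Gamma$ also lies in $\mathcal W_\bullet$. ■

## 5. Examples

### 5.1. Regularizers That Are Not Concave

Add to the objective (2) any polynomial $G(\pi)$ in the action probabilities that does not depend on the reward. It may couple different states and times, so the soft Bellman equations no longer apply. Concavity and uniqueness can also fail. For instance, take $n=T=\lambda=1$, $m=2$, $r=0$ and $G=4(x-\tfrac12)^2$, where $x$ is the probability of the first action. The objective is symmetric about $x=\tfrac12$ and has second derivative $4$ there, so it has at least two maximizers.

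Lemma 3 and Theorem 4 still hold for every such $G$, with the same proofs. Indeed, $G$ adds only $O(\varepsilon)$ in the positivity step of Appendix A.1, is differentiable, and cancels in (3). The proof therefore does not rely, even implicitly, on the soft Bellman solution.

### 5.2. Zero Discount

Shehab et al. (2024) nominally allow $\gamma=0$. If $T=1$, the discount plays no role. If $m=1$, there is only one policy and (4) can be solved backward for every $v$, so Lemma 3 is trivial. In both cases all the results above hold at $\gamma=0$.

If $T,m\ge2$, the objective ignores $\pi_1$. The optimal policy is then not unique on $\mathtt{Access}$, as their definition of $\sim_\pi$ requires, and no other definition repairs the statement. To see this, take $n=m=T=2$, start at state $1$, and let every transition lead to state $2$. Then $\mathcal K_\Gamma$ consists of the rewards that are action-independent at both states, while $\mathcal W_\tau$ requires this only at state $1$. Thus $\mathcal K_\Gamma\subsetneq\mathcal W_\tau$, and parts i and ii of Theorem 4 would contradict part iii. Our proofs therefore cover every case in which the original statement is well defined.

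## 6. Related Works

Theorem 4, the description of $\mathcal R$, and the feature-based characterizations are due to Shehab et al. (2024). Our proof of part ii is their row-sum computation, carried out once for all three relations. The simplification lies in part i, on which every identifiability criterion depends. For that part they quote a lemma that Cao et al. (2021) derive from the soft Bellman recursion, and they take uniqueness on accessible states from Kim et al. (2021). Shehab et al. (2025) use the same lemma for time-varying rewards. We assume neither result.

Two papers of Schlaginhaufen and Kamgarpour are closest to our argument. Schlaginhaufen and Kamgarpour (2023) obtain infinite horizon identifiability from first-order optimality at an interior point. To do so, they pass to occupancy measures, establish convexity of the regularizer in those variables, and compute a normal cone. We stay with policies and vary one action distribution, which removes these three steps. Schlaginhaufen and Kamgarpour (2026, Appendix B) treat finite horizon problems on Borel spaces. They identify the behavior-preserving perturbations as those whose unregularized advantage vanishes, which is the condition reached in our proof of (a) ⇒ (b). Their development is built on the Bellman-optimal policy in Gibbs form. Our setting is the finite one of Theorem 4, and we reach the condition without constructing that policy.

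The individual tools are classical. The telescoping sum is the potential shaping argument of Ng et al. (1999), with time-dependent potentials as in Devlin and Kudenko (2012). For an infinite horizon counterpart of (b) ⇔ (c), see Skalse and Abate (2023). Equation (6) below is a tabular form of the policy gradient formula (Sutton et al., 1999). Pirotta and Restelli (2016) and Metelli et al. (2017) base IRL algorithms on the vanishing of the expert's policy gradient. That $\lambda\log\pi$ induces $\pi$ is the zero-value case of the result of Cao et al. (2021), and we check it directly. What this paper adds is the application of the vanishing gradient to the *difference* of two objectives, which proves the characterization directly from the definition of $J$.

## 7. Conclusion

We proved the characterizations of weak, almost-strong, and strong identifiability by comparing two objectives at a common maximizer. The entropy is needed only to keep that maximizer away from the boundary of the simplex. This explains why $\mathcal K_\Gamma$ depends neither on the reward nor on $\lambda$, and why the same subspace appears for the regularizers of Section 5.1.

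## References

Haoyang Cao, Samuel N. Cohen, and Łukasz Szpruch. Identifiability in inverse reinforcement learning. *Advances in Neural Information Processing Systems*, 34:12362–12373, 2021.

Sam Devlin and Daniel Kudenko. Dynamic potential-based reward shaping. In *International Conference on Autonomous Agents and Multiagent Systems*, 2012.

Kuno Kim, Shivam Garg, Kirankumar Shiragur, and Stefano Ermon. Reward identification in inverse reinforcement learning. In *International Conference on Machine Learning*, pages 5496–5505, 2021.

Alberto Maria Metelli, Matteo Pirotta, and Marcello Restelli. Compatible reward inverse reinforcement learning. *Advances in Neural Information Processing Systems*, 30:2050–2059, 2017.

Andrew Y. Ng and Stuart Russell. Algorithms for inverse reinforcement learning. In *International Conference on Machine Learning*, 2000.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

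Matteo Pirotta and Marcello Restelli. Inverse reinforcement learning through policy gradient minimization. In *AAAI Conference on Artificial Intelligence*, 2016.

Andreas Schlaginhaufen and Maryam Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. In *International Conference on Machine Learning*, 2023.

Andreas Schlaginhaufen and Maryam Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

Mohamad Louai Shehab, Antoine Aspeel, Nikos Aréchiga, Andrew Best, and Necmiye Ozay. Learning true objectives: Linear algebraic characterizations of identifiability in inverse reinforcement learning. In *Learning for Dynamics and Control Conference*, PMLR 242:1266–1277, 2024.

Mohamad Louai Shehab, Alperen Tercan, and Necmiye Ozay. Efficient reward identification in max entropy reinforcement learning with sparsity and rank priors. arXiv:2508.07400, 2025.

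Joar Skalse and Alessandro Abate. Misspecification in inverse reinforcement learning. In *AAAI Conference on Artificial Intelligence*, 2023.

Richard S. Sutton, David McAllester, Satinder Singh, and Yishay Mansour. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems*, 12, 1999.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

**Proof** *Positivity.* Fix a pair $(t,s)$ that $\pi$ visits, and put $w=\gamma^t\,\mathbb P^\pi(s_t=s)>0$. Let $\pi^p$ be $\pi$ with the single distribution $\pi_t(\cdot|s)$ replaced by $p\in\Delta(\mathcal A)$. The product (1) contains at most one entry of $p$, and the law of $s_t$ does not depend on $p$. Hence

$$J(\pi^p;r)=(\text{an affine function of }p)+\lambda w\,\mathcal H(p).\tag{5}$$

If some action had probability zero under $\pi_t(\cdot|s)$, moving a small mass $\varepsilon$ to it would raise (5) by $\lambda w\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)>0$, contradicting optimality. So $\pi$ uses every action at every pair it visits. By induction on $t$, it visits all of $\mathtt{Access}$.

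*(a) ⇒ (b).* Let $\nu_t(s)$ be the expectation of $\sum_{k=t}^{T-1}\gamma^{k-t}v_k(s_k,a_k)$ when $\pi$ is run from state $s$ at time $t$, so that $\nu_T=0$. Fix $(t,s)\in\mathtt{Access}$ and put $q(a)=v_t(s,a)+\gamma(\mathbf P\nu_{t+1})(s,a)$. By (3) and conditioning on $(s_t,a_t)$,

$$J(\pi^p;r+v)-J(\pi^p;r)=C+w\sum_ap(a)q(a).\tag{6}$$

Here $C$ collects the reward earned before time $t$ or on the event $s_t\ne s$, and does not depend on $p$. Both functions on the left are maximal at the interior point $p=\pi_t(\cdot|s)$, where they are differentiable because they have the form (5). Differentiating (6) in the direction that moves mass from an action $b$ to an action $a$ gives $0=w\,(q(a)-q(b))$. So $q$ is constant and equals its average under $\pi_t(\cdot|s)$, which is $\nu_t(s)$. This is (4).

*(b) ⇒ (c).* Any policy $\sigma$ visits only accessible pairs before time $T$, so (4) gives

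$$\mathbb E^\sigma[v(\tau)]=\sum_{t=0}^{T-1}\mathbb E^\sigma\big[\gamma^t\nu_t(s_t)-\gamma^{t+1}\nu_{t+1}(s_{t+1})\big]=\sum_s\mu_0(s)\nu_0(s).$$

*(c) ⇒ (a).* By (3), the two objectives differ by a constant. ■

### A.2. Proof of Theorem 4

**Proof** Let $\hat r=r+v$, and apply Lemma 3 with any $\pi\in\Pi_r^*$.

*i.* If $\Pi^*_r=\Pi^*_{\hat r}$, then (a) holds, so $v\in\mathcal K_\Gamma$. If $v\in\mathcal K_\Gamma$, then (c) holds, so $\Pi^*_r=\Pi^*_{\hat r}$ by (3).

*ii.* The three relations say that $Nv$ is constant for every $N=M_s$, for $N=M$, and for $N=I$, respectively. In each case $N\mathbf 1$ is a nonzero constant vector, namely $(\sum_{t<T}\gamma^t)\mathbf 1$ or $\mathbf 1$. So $Nv$ is constant if and only if $N(v-c\mathbf 1)=0$ for some $c\in\mathbb R$, that is, $v\in\mathtt{ran}(\mathbf 1)\oplus\mathtt{ker}(N)$.

*iii.* If $v\in\mathcal W_\bullet$, then by part ii the value $v(\tau)$ on $\Omega$ depends only on $s_0$. The law of $s_0$ is $\mu_0$ under every policy, so (c) holds. Thus $\mathcal W_\bullet\subseteq\mathcal K_\Gamma$. By parts i and ii, identifiability means $\mathcal K_\Gamma=\mathcal W_\bullet$, which is therefore equivalent to $\mathcal K_\Gamma\subseteq\mathcal W_\bullet$. ■

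### A.3. Proof of Proposition 5

**Proof** Optimal policies are positive by Lemma 3, so let $\pi$ be positive. Put $\ell_t(s,a)=\lambda\log\pi_t(a|s)$ for $(t,s)\in\mathtt{Access}$, and $\ell_t(s,a)=0$ otherwise. For every policy $\sigma$, the inequality $\log x\le x-1$ gives

$$J(\sigma;\ell)=\lambda\sum_{(t,s)\in\mathtt{Access}}\gamma^t\,\mathbb P^\sigma(s_t=s)\sum_{a:\,\sigma_t(a|s)>0}\sigma_t(a|s)\log\frac{\pi_t(a|s)}{\sigma_t(a|s)}\ \le\ 0=J(\pi;\ell).\tag{7}$$

Thus $\pi\in\Pi^*_\ell$. By Lemma 3, applied to the reward $\ell$ and the perturbation $r-\ell$, we have $\pi\in\Pi^*_r$ if and only if $r-\ell$ satisfies (4) for some $\nu$. That system is $\Gamma_{\mathtt{Access}}(r,\nu)=\Xi_{\mathtt{Access}}$.

Finally, let $\pi,\sigma\in\Pi^*_r$. By (c), the objectives of $r$ and $\ell$ differ by a constant, so (7) is an equality. Since $\sigma$ is positive and visits all of $\mathtt{Access}$, and $\log x=x-1$ only at $x=1$, the two policies agree on $\mathtt{Access}$. ■
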